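# A Control Variate Proof That Multi-task Learning Improves Ancestral State Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the theorem of Ho, Dinh & Nguyen that, under the Brownian motion model, a suitable penalty on the differences between ancestral states lowers the mean squared error for every trait. We give a simpler proof by viewing the effect of the penalty as a control variate. The proof uses three moments that do not depend on the penalty, and it needs neither the bias nor the variance of the multi-task estimator. One argument covers both correlated traits on one tree and independent traits on two trees, with the original hypotheses and constants.

*Keywords:* ancestral state reconstruction, multi-task learning, control variate

## 1. Introduction

The traits of an extinct ancestor usually have to be estimated from those of its living descendants. A continuous trait is commonly modeled as a Brownian motion on a phylogenetic tree, and its value at the root is estimated by maximum likelihood (Felsenstein, 2004; Ané, 2008).

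Ho et al. (2019) proposed to estimate several root values together, with a quadratic penalty on their differences. Their main theorem gives a range of penalties that improves the estimate of each of $m$ correlated traits on one tree. A companion theorem treats two traits on different trees. For each theorem they solve for the estimator, compute its bias and variance, and compare the resulting rational function of the penalty with the maximum likelihood error. We know of no other proof for correlated traits.

The closest earlier work is multi-task averaging (Feldman et al., 2011), which treats independent data sets. Its two-task analysis, also a direct calculation of the error, already contains the inequality behind the two-tree theorem. The benefit of a small quadratic penalty goes back to ridge regression (Hoerl & Kennard, 1970). Our tool comes from simulation, where an estimator is improved by subtracting a multiple of a correlated variable, called a control variate (Szechtman, 2003). Biased controls, like the one used here, were studied by Glynn & Iglehart (1989) and Schmeiser et al. (2001).

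In summary, this paper contributes one short proof of both theorems. We show that the penalty subtracts a multiple of a single contrast from each maximum likelihood estimator. Expanding one square then gives an inequality with two positive terms on its right side, and each term accounts for one of the two cases in the theorems. The proof uses no result from the works cited above.

## 2. Maximum Likelihood under the Brownian Motion Model

Consider $m\ge2$ traits with ancestral states $\mu_1,\dots,\mu_m$. As in Ho et al. (2019), each Brownian motion is standardized to unit variance. The values of trait $i$ at the leaves then satisfy $\mathbf Y_i\sim\mathcal N(\mu_i\mathbf 1,\mathbf V_i)$, where the positive definite matrix $\mathbf V_i$ records the evolutionary time shared by each pair of species. Denote

$$
v_i=(\mathbf 1^\top\mathbf V_i^{-1}\mathbf 1)^{-1},\qquad Z_i=v_i\,\mathbf 1^\top\mathbf V_i^{-1}\mathbf Y_i .
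$$

The log-likelihood $\ell_i(x)$ of a root value $x$ has derivative

$$
\ell_i'(x)=\mathbf 1^\top\mathbf V_i^{-1}(\mathbf Y_i-x\mathbf 1)=(Z_i-x)/v_i. \tag{2.1}
$$

Hence $Z_i$ is the maximum likelihood (ML) estimator. It is unbiased, and its mean squared error is $\mathrm{MSE}(Z_i)=\mathbb E(Z_i-\mu_i)^2=v_i$.

## 3. Improvement by the Multi-task Estimator

For a fixed $\lambda>0$, the multi-task estimator is

$$
(\hat\mu_1,\dots,\hat\mu_m)=\operatorname*{argmax}_{x_1,\dots,x_m}\Big\{\sum_{i=1}^m\ell_i(x_i)-\frac\lambda2\sum_{1\le k,l\le m}(x_k-x_l)^2\Big\}. \tag{3.1}
$$

The objective is a strictly concave quadratic, so the maximizer exists and is unique. Formulas (3.7) and (3.13) of Ho et al. (2019) write it out in the two scenarios below. Throughout, $\Delta=\max_i\mu_i-\min_i\mu_i$.

### 3.1. Correlated Traits on One Tree

In the first scenario, $\mathbf V_i=\mathbf V$ and $v_i=v$ for all $i$, and $\mathrm{Cov}(\mathbf Y_k,\mathbf Y_l)=c_{kl}\mathbf V$. The correlations $c_{kl}$ may have either sign and satisfy $c:=\max_{k\ne l}c_{kl}<1$. By linearity, $\mathrm{Cov}(Z_k,Z_l)=v\,c_{kl}$. Denote

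$$
T=v\Big(m^2-\sum_{k,l}c_{kl}\Big)>0,\qquad
\lambda_s=\frac{(m-1)(1-c)}{(m-1)^2\Delta^2+T}.
$$

The main theorem is the following (see Appendix A for the proof).

**Theorem 3.1** (Ho et al., 2019). *For $m$ traits on one tree, $\mathrm{MSE}(\hat\mu_i)<\mathrm{MSE}(Z_i)$ for every $i=1,\dots,m$ whenever*

$$
\lambda\in\begin{cases}(0,\infty)&\text{if }(m-1)^2\Delta^2\le T,\\ (0,\lambda_s)&\text{otherwise.}\end{cases}
$$

We remark that the proof identifies exactly when trait $i$ improves:

$$
\mathrm{MSE}(\hat\mu_i)<\mathrm{MSE}(Z_i)\iff b_i^2<T+\frac{K_i}{\lambda}, \tag{3.2}
$$

where

$$
b_i=\sum_k(\mu_i-\mu_k),\qquad K_i=\sum_k(1-c_{ik}).
$$

### 3.2. Independent Traits on Two Trees

In the second scenario, $m=2$, the matrices $\mathbf V_1$ and $\mathbf V_2$ may differ, and $\mathbf Y_1$ is independent of $\mathbf Y_2$. Thus $c_{11}=c_{22}=1$ and $c=c_{12}=c_{21}=0$. Here we denote

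$$
T=v_1+v_2,\qquad \lambda_d=\frac1{\Delta^2+T}.
$$

**Theorem 3.2** (Ho et al., 2019). *For two traits on two trees, $\mathrm{MSE}(\hat\mu_i)<\mathrm{MSE}(Z_i)$ for $i=1,2$ whenever*

$$
\lambda\in\begin{cases}(0,\infty)&\text{if }\Delta^2\le T,\\ (0,\lambda_d)&\text{otherwise.}\end{cases}
$$

In this notation, the condition on $\lambda$ is that of Theorem 3.1 with $m=2$ and $c=0$. Criterion (3.2) holds here too, and Appendix A proves the two theorems together.

## 4. An Example

We check (3.2) on an example that can be computed by hand. Take three traits on a tree with $v=1$, ancestral states $(0,1,5)$, and correlations $c_{12}=1/2$ and $c_{13}=c_{23}=0$. Then $T=5$, $(b_i)=(-6,-3,9)$ and $(K_i)=(3/2,3/2,2)$.

By (3.2), the three traits improve exactly when $\lambda$ is below $3/62$, $3/8$ and $1/38$, respectively. All three bounds exceed $\lambda_s=1/105$. At the boundary $\lambda=1/38$, we have $\hat\mu_3=(Z_1+Z_2+20Z_3)/22$. Its variance $403/484$ and squared bias $81/484$ add up to the ML error $1$, as expected.

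## 5. Discussion and Conclusion

The original proofs are elementary, and the gain here lies in the steps that are no longer needed. These are the bias and variance formulas for $\hat\mu_i$, the subtraction of rational functions of $\lambda$, the comparison of $\lambda_s$ with a separate threshold for each trait, and the second error calculation for two trees. In their place are three moments of one contrast. They correspond to the three quantities in the statement of Theorem 3.1: the range of the states, the largest correlation, and the sum of the correlations.

We do not claim criterion (3.2) itself as new. For one tree it can be extracted from equation (A.1) of Ho et al. (2019). For two trees it appears in their Appendix B and, up to the normalization of the penalty, in Feldman et al. (2011). Ho et al. also subtract the two stationarity equations when solving the two-tree problem, a step that we use in both scenarios.

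Like the original theorems, our proof assumes known Brownian variances and a nonrandom $\lambda$, so it does not cover a penalty estimated from the same data. Criterion (3.2) also makes precise the sense in which ML can be improved. For any ancestral states, every sufficiently small $\lambda>0$ improves all traits, but no single $\lambda$ does so for all possible states.

## Appendix A. Proof of Theorems 3.1 and 3.2

Fix a trait $i$, and let

$$
S=\sum_k v_k,\qquad D=\sum_k(Z_i-Z_k).
$$

**The penalty subtracts a multiple of $D$.** By (2.1), the maximizer of (3.1) satisfies

$$
Z_j-\hat\mu_j=2\lambda v_j\sum_l(\hat\mu_j-\hat\mu_l),\qquad j=1,\dots,m. \tag{A.1}
$$

Subtract equation $k$ from equation $i$. The right side becomes $2\lambda mv(\hat\mu_i-\hat\mu_k)$ on one tree and $2\lambda(v_1+v_2)(\hat\mu_i-\hat\mu_k)$ on two trees. In both cases, $Z_i-Z_k=(1+2\lambda S)(\hat\mu_i-\hat\mu_k)$. Equation $i$ therefore reads

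$$
\hat\mu_i=Z_i-tD,\qquad t=\frac{2\lambda v_i}{1+2\lambda S}>0. \tag{A.2}
$$

**Three moments of $D$.** We have

$$
\mathbb ED=b_i,\qquad \mathrm{Cov}(Z_i,D)=v_iK_i,\qquad \mathrm{Var}(D)=2SK_i-T. \tag{A.3}
$$

The first two hold term by term. For the third, on one tree, take variances in $\sum_kZ_k=mZ_i-D$ to get

$$
v\sum_{k,l}c_{kl}=m^2v-2mvK_i+\mathrm{Var}(D),
$$

which is the claim because $S=mv$. On two trees it holds because $K_i=1$ and $\mathrm{Var}(D)=S=T$.

**Comparison with ML.** Since $Z_i$ is unbiased,

$$
\mathbb E(Z_i-\mu_i-tD)^2=\mathrm{MSE}(Z_i)-2t\,\mathrm{Cov}(Z_i,D)+t^2\,\mathbb ED^2 .
$$

So trait $i$ improves if and only if $\mathbb ED^2<2\,\mathrm{Cov}(Z_i,D)/t$. By (A.2) and (A.3), this says

$$
b_i^2+2SK_i-T<2SK_i+\frac{K_i}{\lambda},
$$

which is $b_i^2<T+K_i/\lambda$. This proves (3.2).

Finally, the terms $k=i$ in $b_i$ and $K_i$ vanish, so $b_i^2\le(m-1)^2\Delta^2$ and $K_i\ge(m-1)(1-c)>0$. If $(m-1)^2\Delta^2\le T$, then $b_i^2\le T$. If $\lambda<\lambda_s$ (or $\lambda<\lambda_d$ on two trees), then $b_i^2<K_i/\lambda$. Both $T$ and $K_i/\lambda$ are positive, so in either case $b_i^2<T+K_i/\lambda$. Since $i$ was arbitrary, both theorems follow. ∎
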